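# Large Deviations of Bivariate Spin-Glass Extrema: a Critical Correlation for Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take two zero-field Ising mixed even $p$-spin Hamiltonians whose couplings have correlation $\rho$, and condition both maxima to exceed the same atypically high level $u$. We prove that there is a critical correlation $\rho_c(u)\in(0,1)$. For $|\rho|<\rho_c$ the two deviations are independent on the exponential scale, and the maximizers are asymptotically orthogonal. For $\rho_c<\rho<1$ the joint deviation is exponentially more likely, and the maximizers have macroscopic overlap, so disorder chaos fails. If there is no two-spin interaction, the overlap jumps at $\rho_c$.

For the Sherrington–Kirkpatrick model we show that $\rho_c(u)\le\chi(u)^{-2}$, where $\chi(u)$ is a Parisi susceptibility. Equality holds, and the transition is continuous, when $u\ge5/4$ and when $u$ is close enough to the typical ground-state energy. Equality at the remaining levels is left open. For $0<\rho<1$ we also give a Parisi-type formula for the joint rate at arbitrary levels.

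## 1. Introduction

When the maxima of two correlated Gaussian fields are both unusually large, are they attained at the same place? Van der Hofstad and Honnappa [HH] studied this for independent bivariate Gaussian vectors. There the maxima come either from one common index or from two unrelated ones, and the correlation decides which. In the language of statistical mechanics, their model is a pair of correlated random energy models. We study the question for mean-field spin glasses, where the indices are strongly dependent and the maximizers can lie at any distance from each other.

Let $\xi(x)=\sum_p\beta_p^2x^p$ be a nonzero polynomial with only even degrees $p\ge2$. For $\sigma,\tau\in\{\pm1\}^N$ put $R(\sigma,\tau)=\sigma\cdot\tau/N$ and
$$H(\sigma)=\sum_p\beta_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
with independent standard normal couplings $g$. The covariance of $H$ is $N\xi(R)$. The Sherrington–Kirkpatrick (SK) model is the case $\xi(x)=x^2/2$.

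Let $H^{(1)},H^{(2)}$ be copies of $H$ whose corresponding couplings are jointly normal with correlation $\rho$. Their maximizers $\sigma^\star,\tau^\star$ are almost surely unique up to sign. We study
$$\bar X_N=(\max H^{(1)},\max H^{(2)}),\qquad Q_N=|R(\sigma^\star,\tau^\star)|.$$
Write $u_*=\lim\mathbb E\max H/N$, and let $I(u)$ be the exponential rate of $\mathbb P(\max H>Nu)$. Theorem 1 identifies
$$J_\rho(u_1,u_2)=-\lim_{N\to\infty}\frac1N\log\mathbb P\big(\bar X_N>N(u_1,u_2)\big),\qquad -1\le\rho<1 .$$

Without conditioning, $Q_N\to0$ for every $0\le\rho<1$. This is disorder chaos [CHL]. Theorem 2 shows that conditioning on $\bar X_N>N(u,u)$, with $u>u_*$, creates two phases, separated by some $\rho_c(u)\in(0,1)$.

<u>Case 1: Weak correlation.</u> For $|\rho|<\rho_c$ we have exactly $J_\rho(u,u)=2I(u)$, and $Q_N\to0$ under the conditioning.

<u>Case 2: Strong correlation.</u> For $\rho_c<\rho<1$ we have $J_\rho(u,u)<2I(u)$, and $Q_N$ stays away from zero.

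When $\beta_2=0$ the overlap jumps at $\rho_c$, as it does in [HH]. The SK model behaves differently. Theorem 3 shows that for $u\ge5/4$, and for $u$ close enough to $u_*\approx0.763$, its transition is continuous and takes place exactly at
$$\rho_c(u)=\chi(u)^{-2}.$$
Here $\chi(u)$ is the magnetic susceptibility of a single copy at level $u$.

<u>Related Literature.</u> For one Hamiltonian, upper deviations were studied by Talagrand [Ta07], and for the ground state by Huang and Sellke [HS] (spherical spins) and by Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat [CGKLM] (Ising spins). Small upper deviations in the SK model are analysed in [AL, Pei]. Chaos for typical disorder is treated in [Cha, Che, CHL], and those results do not determine what happens on our exponentially rare event. The nearest analogue with a quadratic Hamiltonian is the large deviation principle for the top eigenvalue of Hermitian Brownian motion [DM].

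We use Guerra's interpolation [Gu] in its vector form [Pa18], the free energy formula of Chen and Mourrat [CM], and the splitting idea of Guerra and Toninelli [GT]. Halving the order parameter of two coupled copies goes back to [Ta06], and was applied to chaos in [Che]. The use of Hermite positivity follows [Cha].

Two questions remain open. We expect $\rho_c=\chi^{-2}$ at every level in the SK model, but at intermediate levels we prove only the upper bound. For unequal levels we expect the threshold $1/(\chi(u_1)\chi(u_2))$; Remark 1 gives a one-sided bound.

<u>Notations and Setting.</u> Inequalities between vectors hold coordinate by coordinate. "Exponentially small" means at most $e^{-cN}$ for some $c>0$ and all large $N$.

For integrable $\gamma\ge0$ on $[0,1)$, let $\Phi_\gamma$ solve
$$\partial_t\Phi+\tfrac12\xi''(t)\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=|x|,$$
and put
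$$\mathcal P(\gamma)=\Phi_\gamma(0,0)-\tfrac12\int_0^1t\xi''(t)\gamma(t)\,dt .$$
Let $\mathcal U_r$ be the set of nondecreasing, right-continuous, integrable $\gamma\ge r$.

We use the following standard facts (see [AC, CHL]). For step functions, $\Phi_\gamma$ is given by the Cole–Hopf recursion. The map $\gamma\mapsto\Phi_\gamma$ is Lipschitz from $L^1$ to the supremum norm. Each $\Phi_\gamma(t,\cdot)$ is even, convex and 1-Lipschitz. A bound for $\gamma$ on $[0,T']$ gives bounds for all $x$-derivatives of $\Phi_\gamma$ on $[0,T]\times\mathbb R$, for $T<T'<1$.

Comparison with the terminal condition $x$ gives $\mathcal P(\gamma)\ge\frac12\int(1-t)\xi''\gamma$. Hence, for nondecreasing $\gamma$,
$$\text{a bound on }\mathcal P(\gamma)\text{ bounds }\gamma\text{ and the }x\text{-derivatives of }\Phi_\gamma\text{ for }t\le\tfrac12. \tag{1}$$

By [CGKLM, Theorems 3.1 and 1.2], for $r>0$ and $h\in\mathbb R$,
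$$\Lambda(r;h):=\lim_{N\to\infty}\frac1N\log\mathbb Ee^{r\max_\sigma(H(\sigma)+h\sum_i\sigma_i)}=r\inf_{\gamma\in\mathcal U_r}\{\mathcal P(\gamma)+\Phi_\gamma(0,h)-\Phi_\gamma(0,0)\}, \tag{2}$$
and this maximum exceeds $Nu$ with exponential rate $\sup_{r\ge0}\{ru-\Lambda(r;h)\}$. We write $\Lambda(r)=\Lambda(r;0)$. Thus $I$ is convex and continuous, and by Gaussian concentration it is positive on $(u_*,\infty)$.

## 2. Leading-order Asymptote

Fix $0<\rho<1$. For $s=(s_1,s_2)$ put $\mathcal H(\sigma,\tau)=s_1H^{(1)}(\sigma)+s_2H^{(2)}(\tau)$. For every attainable overlap $q$, let
$$\Lambda_{N,q}(s)=\frac1N\log\mathbb E\exp\max_{R(\sigma,\tau)=q}\mathcal H(\sigma,\tau).$$
These functions are convex on $\mathbb R^2$ and lie between $0$ and $C(1+|s|^2)$, so they are uniformly locally Lipschitz. For $s\ge0$ they are at least $\xi(1)|s|^2/2$.

**Lemma 1 (Continuity in the overlap).** *Locally uniformly in $s$, $|\Lambda_{N,q}(s)-\Lambda_{N,q'}(s)|\le C|q-q'|^{1/2}$.*

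*Proof.* Let $\delta=|q-q'|$. Flipping $N\delta/2$ spins of $\tau$ changes the overlap from $q$ to $q'$. So the two maxima differ by at most $|s_2|\Delta$, where $\Delta$ is a maximum of at most $4^N$ centered Gaussians of variance at most $2N\xi'(1)\delta$. Gaussian concentration gives $\log\mathbb Ee^{r\Delta}\le CN(r\sqrt\delta+r^2\delta)$. Now apply Hölder's inequality with exponents $1+\sqrt\delta$ and $1+1/\sqrt\delta$, and use the Lipschitz property in $s$. ∎

For $s\ge0$ and $2\times2$ matrices $A,B$, define
$$\Xi(A)=s_1^2\xi(A_{11})+s_2^2\xi(A_{22})+\rho s_1s_2\big(\xi(A_{12})+\xi(A_{21})\big),$$
$$\Theta(A)=A\cdot\nabla\Xi(A)-\Xi(A),\qquad D(A,B)=\Xi(A)-A\cdot\nabla\Xi(B)+\Theta(B).$$
Since $\Xi$ is convex, $\Theta\ge0$ and $D\ge0$. Write $Q=\begin{pmatrix}1&q\\q&1\end{pmatrix}$.

A *scheme* $\pi$ consists of numbers $1\le x_1\le\dots\le x_k<\beta$ and $\lambda\in\mathbb R$, and of symmetric matrices $0=A_0,A_1,\dots,A_k$ for which the matrices $\nabla\Xi(A_l)-\nabla\Xi(A_{l-1})$ are positive semidefinite. Let $z_l$ be centered Gaussian vectors with these covariances, and set
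$$Y_k(z)=\frac1\beta\log\sum_{\epsilon\in\{\pm1\}^2}e^{\beta(z\cdot\epsilon+\lambda\epsilon_1\epsilon_2)},\qquad Y_{l-1}(z)=\frac1{x_l}\log\mathbb Ee^{x_lY_l(z+z_l)}.$$
Finally, put
$$\mathcal G(\pi)=Y_0(0)-\lambda q+\frac\beta2D(Q,A_k)-\frac12\sum_{l=1}^kx_l\big(\Theta(A_l)-\Theta(A_{l-1})\big),\qquad\Lambda_q(s)=\inf_\pi\mathcal G(\pi).$$

**Proposition 1 (Laplace transform at a fixed overlap).** *If $s\ge0$ and the attainable overlaps $q_N$ converge to $q$, then $\Lambda_{N,q_N}(s)\to\Lambda_q(s)$.*

*Proof.* **Upper bound.** As $\mathcal G(\pi)$ is continuous in $q$, it suffices to prove $\Lambda_{N,q}\le\mathcal G(\pi)$. By inserting and merging levels, we may assume $1=x_1<\dots<x_k$.

Let $(v_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $\zeta_l=x_l/\beta$, and put $\zeta_{k+1}=1$. Let $(\mathcal H_n)$ be independent copies of $\mathcal H$. Let $z_i(\alpha)$, $i\le N$, be independent Gaussian fields with covariance $\nabla\Xi(A_{\alpha\wedge\alpha'})$, where $\alpha\wedge\alpha'$ is the length of the common prefix. Define
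$$\varphi(t)=\frac1{\beta N}\mathbb E\log\sum_\alpha v_\alpha\sum_{R(\sigma,\tau)=q}\exp\beta\Big(\sqrt t\,\mathcal H_{\alpha_1}(\sigma,\tau)+\sqrt{1-t}\sum_iz_i(\alpha)\cdot(\sigma_i,\tau_i)\Big).$$

The cascade recursion gives $\varphi(1)\ge\Lambda_{N,q}(s)$ and $\varphi(0)\le Y_0(0)-\lambda q$. Under the averaged Gibbs measure, $\alpha\wedge\alpha'=l$ has probability $\zeta_{l+1}-\zeta_l$. Both cascade facts are in [Pa13, Chapters 2 and 4]. Replicas with $\alpha\wedge\alpha'=0$ are uncorrelated. For the others, use $\Xi(A)-A\cdot\nabla\Xi(A_l)\ge-\Theta(A_l)$. Gaussian integration by parts then gives
$$\varphi'(t)\le\frac\beta2\Big(\Xi(Q)-Q\cdot\nabla\Xi(A_k)+\sum_{l=1}^k(\zeta_{l+1}-\zeta_l)\Theta(A_l)\Big).$$
Summation by parts identifies the right side with the last two terms of $\mathcal G(\pi)$.

**A known formula.** Let $\mu$ be a finitely supported measure on $\mathbb R^d$. Let $\tilde H$ be a centered Gaussian field on $(\mathbb R^d)^N$ with covariance $N\tilde\Xi(\omega\omega'^T/N)$, where $\tilde\Xi$ is a convex polynomial with no terms of degree below two. Define $\tilde\Theta$ from $\tilde\Xi$ as above. Let $w,w_1,w_2,\dots$ be i.i.d. centered Gaussian vectors, let $0<\zeta<1$, and put
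$$F_N=\frac1{\zeta N}\mathbb E\log\mathbb E_w\Big(\int e^{\tilde H(\omega)-\frac N2\tilde\Xi(\omega\omega^T/N)+\sum_iw_i\cdot\omega_i}\,d\mu^{\otimes N}\Big)^\zeta.$$
By [CM, Theorems 1.1 and 1.2, and Section 5], $F_N$ converges. Discretizing the critical path in that result approximates the limit, to any accuracy, by
$$\Upsilon+\frac12\sum_{l=0}^k(\zeta_{l+1}-\zeta_l)\tilde\Theta(p_l). \tag{3}$$
Here $0=\zeta_0<\dots<\zeta_{k+1}=1$, with $\zeta_j=\zeta$ for some $j$. The matrices $0\preceq p_0\preceq\dots\preceq p_k$ are averages of matrices $\omega\omega'^T$ with $\omega,\omega'\in\operatorname{supp}\mu$.

To obtain $\Upsilon$, take independent centered Gaussians $\tilde z_l$ with covariance $\nabla\tilde\Xi(p_l)-\nabla\tilde\Xi(p_{l-1})$, where $p_{-1}=0$. Start from
$$\log\int e^{(w+\sum_l\tilde z_l)\cdot\omega-\frac12\omega\cdot\nabla\tilde\Xi(p_k)\omega}\,d\mu, \tag{4}$$
and apply $\zeta_l^{-1}\log\mathbb E_l\exp(\zeta_l\,\cdot)$ for $l=k,\dots,0$. The operator $\mathbb E_l$ integrates $\tilde z_l$, and $\mathbb E_j$ also integrates $w$. At $l=0$ one takes a plain expectation.

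**Lower bound.** We produce a fractional moment by giving each site a label that is selected by a strong field. Fix $\beta>1$, $L\in\mathbb N$ and $K>0$, and put $\zeta=1/\beta$. The spins are
$$\omega=(\epsilon\otimes e_a,e_a)\in\mathbb R^{2L}\times\mathbb R^L,\qquad\epsilon\in\{\pm1\}^2,\quad a\le L,$$
with $\mu$-weight $\exp\frac{\beta^2}2(\epsilon\cdot\nabla\Xi(Q)\epsilon-\Theta(Q))$. The field $w$ has independent $N(0,K^2)$ entries in the last $L$ coordinates and vanishes elsewhere. Let $\tilde\Xi(p)=\beta^2\Xi(\sum_ap_{aa})$, where the $p_{aa}$ are the $2\times2$ diagonal blocks in the first $2L$ coordinates. This covariance is realized by couplings indexed by site–label pairs.

For each fixed sequence of labels, $\tilde H$ is a copy of $\beta\mathcal H$. The deterministic terms add up to $-N\beta^2D(Q',Q)/2$, where $Q'$ is the matrix of the overlap $q'=R(\sigma,\tau)$. Jensen's inequality and subadditivity of $y\mapsto y^\zeta$ therefore give
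$$\zeta F_N\le\log L+\frac{\zeta^2K^2}2+\frac{\log4}\beta+\max_{q'}\Big\{\Lambda_{N,q'}(s)-\frac\beta2D(Q',Q)\Big\}+o(1). \tag{5}$$

Next we bound (3) from below. Put
$$A_l=\sum_a(p_l)_{aa},\qquad x_l=\beta\zeta_l,\qquad\lambda=\beta\big(\nabla\Xi(Q)-\nabla\Xi(A_k)\big)_{12}.$$
Let $\pi$ be the scheme formed by the levels $j,\dots,k$. Its first parameter is $x_j=1$. The vector $\tilde z_l$ consists of i.i.d. blocks $\beta z_{l,a}$. The term of (4) with label $a$ has logarithm
$$w^a+\beta Y_k\Big(\sum_lz_{l,a}\Big)-\beta\lambda q+\frac{\beta^2}2\big(D(Q,A_k)-\Theta(A_k)\big),$$
where $w^a$ is the entry of $w$ for label $a$. Keep only the label with the largest $w^a$, and note that
$$\mathbb E[e^{\zeta w^a};\,w^a\text{ is largest}]=e^{\zeta^2K^2/2}(1-o_K(1))\qquad(K\to\infty).$$
The operators below level $j$ dominate plain expectations. Hence
$$\zeta\Upsilon\ge\log L+\frac{\zeta^2K^2}2-o_K(1)+\mathbb E\log\frac1L\sum_aU_a-\lambda q+\frac\beta2\big(D(Q,A_k)-\Theta(A_k)\big),$$
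where $U_a=\mathbb E_j\exp Y_j(\sum_{l\le j}z_{l,a})$.

The $U_a$ are i.i.d., and $\log\mathbb EU_a$ is the value $Y_0(0)$ of $\pi$. The entries of each $A_l$ lie in $[-1,1]$, and $Y_j$ is $\sqrt2$-Lipschitz. So $V=\sum_aU_a/(L\,\mathbb EU_1)$ satisfies $\operatorname{Var}V\le C/L$ and $\mathbb EV^{-2}\le C$, with $C=C(s,\xi)$. It follows that $\mathbb E\log V\ge\mathbb E(1-1/V)\ge-C/\sqrt L$.

Dropping the nonnegative terms $l<j$ in (3), we obtain
$$\zeta\lim F_N\ge\log L+\frac{\zeta^2K^2}2+\Lambda_q(s)-o_K(1)-\frac C{\sqrt L}.$$
Compare this with (5), and let $K$, then $L$, then $\beta$ tend to infinity. If $s_1s_2>0$, then $D(Q',Q)>0$ for $q'\ne q$, and Lemma 1 gives $\liminf\Lambda_{N,q_N}(s)\ge\Lambda_q(s)$. If $s_1s_2=0$, the same conclusion holds because $\Lambda_{N,q'}(s)$ does not depend on $q'$. ∎

A Laplace transform sees only the convex hull of a rate function, and the joint rate need not be convex even in [HH]. Fixing the overlap restores convexity. Define the lower semicontinuous function of $q$
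$$I_{\rho,q}(\mathbf u)=\sup_{s\ge0}\{s\cdot\mathbf u-\Lambda_q(s)\},\qquad\mathbf u=(u_1,u_2).$$

**Theorem 1 (Joint rate of the two maxima).** *Let $\mathbf u\in\mathbb R^2$ and $-1\le\rho<1$. The limit $J_\rho(\mathbf u)$ exists, and*
$$J_\rho(\mathbf u)=\begin{cases}I(u_1)+I(u_2)&\text{when }\rho\le0,\\ \min_{q\in[0,1]}I_{\rho,q}(\mathbf u)&\text{when }\rho>0.\end{cases}$$
*If $\rho>0$ and a closed set $F\subset[0,1]$ contains no minimizer, then $\mathbb P(Q_N\in F\mid\bar X_N>N\mathbf u)$ is exponentially small.*

*Proof.* We use Gordon's inequality [Go] in the following form. Let $(U_c)$ and $(V_c)$ be finite centered Gaussian families in $\mathbb R^2$. Suppose that $\operatorname{Cov}(U_c,U_{c'})\le\operatorname{Cov}(V_c,V_{c'})$ entrywise, with equality for $c=c'$. Then
$$\mathbb P(\exists c:U_c>y)\ge\mathbb P(\exists c:V_c>y). \tag{6}$$

**Positive correlation: upper bound.** Markov's inequality at each overlap, Proposition 1, Lemma 1 and compactness give, for every closed $F$,
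$$\limsup\frac1N\log\mathbb P(\bar X_N>N\mathbf u,\ Q_N\in F)\le-\min_{q\in F}I_{\rho,q}(\mathbf u). \tag{7}$$

**Positive correlation: lower bound.** Fix a size $M$, an overlap $q_M$ attainable at that size, and $\varepsilon>0$. Let $N=kM$. Let $c=(\sigma,\tau)$ range over the pairs with overlap $q_M$ in each of $k$ blocks of size $M$. Put $U_c=(H^{(1)}(\sigma),H^{(2)}(\tau))$, and let $V_c$ be the sum of the corresponding vectors in $k$ independent systems of size $M$. As $\xi$ is convex and $\rho>0$, inequality (6) applies.

Let $s>0$ maximize $s\cdot\mathbf u-\Lambda_{M,q_M}(s)+\varepsilon\log(s_1s_2)$. In a single block, the energy vector of a pair maximizing $\mathcal H$ is almost surely unique, since $\rho<1$. So $\Lambda_{M,q_M}$ is differentiable at $s$. Under the tilt by $e^{\max\mathcal H}$, that vector has mean $My$, where
$$y=\nabla\Lambda_{M,q_M}(s)=\mathbf u+\varepsilon(1/s_1,1/s_2).$$
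Tilt all the blocks and use the law of large numbers. For $\mathbf u<\mathbf u'<y$ this gives, as $k\to\infty$,
$$\liminf\frac1N\log\mathbb P(\bar X_N>N\mathbf u')\ge\Lambda_{M,q_M}(s)-s\cdot y\ge-\sup_{s'\ge0}\{s'\cdot\mathbf u-\Lambda_{M,q_M}(s')\}-2\varepsilon.$$

For other $N$, set the fewer than $M$ leftover spins to $+1$. This changes the Hamiltonian by a Gaussian field of bounded variance, whose supremum exceeds $\delta N$ with probability at most $e^{-c_\delta N^2}$. The bound therefore holds at level $\mathbf u$ along all $N$.

Finally let $\varepsilon\to0$, and let $M\to\infty$ with $q_M\to q$. The suprema converge to $I_{\rho,q}(\mathbf u)$, by locally uniform convergence and the quadratic lower bound. Together with (7), this proves both claims.

**Nonpositive correlation.** Since $\rho\xi\le0$, Slepian's inequality bounds the probability by the product of its marginals. Conversely, for even $N$ apply (6) to the pairs with overlap $0$, taking for $V$ the model with $\rho=0$. In that model, sign symmetry of the couplings makes the maximizers independent, uniform up to sign, and independent of the maxima. They are therefore orthogonal with conditional probability of order $N^{-1/2}$. For odd $N$, fix one spin as above and use continuity of $I$. ∎

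## 3. The Critical Correlation

From now on $u>u_*$. We write $E_N=\{\bar X_N>N(u,u)\}$, $J_\rho=J_\rho(u,u)$ and $I_{\rho,q}=I_{\rho,q}(u,u)$. Choose $s>0$ with $I(u)=su-\Lambda(s)$.

For $0<\rho<1$ and $q\in[0,1]$, define $t_0$ and $b:[0,t_0]\to[0,q]$ by
$$\xi'(t_0)=\rho\xi'(q),\qquad\xi'(t)=\rho\xi'(b(t)).$$
Then $b(t)>t$ for $t>0$.

**Lemma 2 (Reduction to one copy).** *Let $r>0$ and $m\in\mathcal U_r$. Let $\tilde m$ equal $2m$ on $[0,t_0)$ and $m$ elsewhere. Then*
$$\Lambda_q(r,r)\le2r\mathcal P(\tilde m)-r\int_0^{t_0}m(t)\,(b(t)-t)\,\xi''(t)\,dt.$$

*Proof.* By continuity we may take $m$ to be a step function. Let $A(t)$ have diagonal entries $t$ and off-diagonal entries $b(t\wedge t_0)$, so that $A(1)=Q$. Use the scheme given by $A$ at $t_0$, at $1$ and at the jumps of $m$, with parameters $x=m/r$, $\lambda=0$ and $\beta\to\infty$.

The two coordinates of the Gaussian field are equal up to time $t_0$ and have independent increments afterwards. Hence $Y_0(0)\to2r\Phi_{\tilde m}(0,0)$. The claim now follows from $d\Theta(A(t))=2r^2\big(t+b(t)1_{\{t<t_0\}}\big)\xi''(t)\,dt$. ∎

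**Lemma 3 (Overlaps that cost more than independence).** *We always have $I_{\rho,0}\ge2I(u)$. Moreover, there are $\rho_1,q_1>0$ such that $I_{\rho,q}>2I(u)$ in each of two cases:*

*(i) $\rho\le\rho_1$ and $q>0$;*

*(ii) $\beta_2=0$ and $0<q\le q_1$.*

*Proof.* The first claim is Lemma 2 with $t_0=0$ and $r=s$.

For the rest, suppose $0<t_0\le1/2$. Let $\gamma$ run through a minimizing sequence of step functions in $\mathcal U_s$. Take $r=s$, and let $m=\max(\gamma/2,s)$ on $[0,t_0)$ and $m=\gamma$ afterwards. Then $0\le\tilde m-\gamma\le s\le m$. Subtracting the two PDEs gives
$$\mathcal P(\tilde m)-\mathcal P(\gamma)=\frac12\int_0^{t_0}(\tilde m-\gamma)\big(\mathbb E\,\partial_x\Phi_\gamma(t,\hat X_t)^2-t\big)\xi''\,dt.$$
Here $\hat X$ starts at $0$, has variance rate $\xi''$, and has drift $\frac12\xi''\tilde m\,\partial_x(\Phi_{\tilde m}+\Phi_\gamma)$.

By (1), the expectation is at most $C_0\xi'(t)\le C_0\rho\,\xi''(q)\,b(t)$, with $C_0$ independent of $\gamma,\rho,q$. If $C_0\rho\,\xi''(q)\le1/2$, Lemma 2 therefore gives
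$$\Lambda_q(s,s)-2\Lambda(s)\le s^2\int_0^{t_0}\big[(b/2-t)_+-(b-t)\big]\xi''\,dt<0.$$
This condition and $t_0\le1/2$ both hold in cases (i) and (ii), provided $\rho_1$ and $q_1$ are small. ∎

**Theorem 2 (From chaos to alignment).** *For every $u>u_*$ there is $\rho_c=\rho_c(u)\in(0,1)$ with the following properties.*

*(a) $J_\rho=2I(u)$ for $-1\le\rho\le\rho_c$. If $|\rho|<\rho_c$ and $\varepsilon>0$, then $\mathbb P(Q_N\ge\varepsilon\mid E_N)$ is exponentially small.*

*(b) If $\rho_c<\rho<1$, then $J_\rho<2I(u)$, and $\mathbb P(Q_N\le q_\rho\mid E_N)$ is exponentially small for some $q_\rho>0$.*

*(c) If $\beta_2=0$, then $q_\rho$ can be chosen independently of $\rho$.*

*Proof.* **The threshold.** Let $f$ be the indicator of $\{\max H>Nu\}$, as a function of the couplings. Let $T_\rho$ be the Gaussian noise operator, which multiplies Hermite polynomials of degree $k$ by $\rho^k$. Then
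$$S_N(\rho):=\mathbb P(E_N)=\langle f,T_\rho f\rangle$$
is a power series with nonnegative coefficients. So on $(0,1)$ the rate $J_\rho$ is at most $2I(u)$, nonincreasing, and concave in $\log\rho$. In particular it is continuous there.

By Lemma 3, $J_{\rho_1}=2I(u)$. On the other hand, $H^{(2)}(\sigma^\star)\ge\rho\max H^{(1)}$ with probability $1/2$, given $H^{(1)}$. Hence $J_\rho\le I(u/\rho)<2I(u)$ for $\rho$ near $1$. Thus $\rho_c=\max\{\rho:J_\rho=2I(u)\}$ lies in $[\rho_1,1)$, and the claims about $J_\rho$ follow.

**Above the threshold.** By Lemma 3, the compact set of minimizers of $I_{\rho,\cdot}$ avoids $0$, and it avoids $[0,q_1]$ when $\beta_2=0$. Theorem 1 gives (b) and (c).

**Below the threshold.** We transfer chaos from $\rho_1$ to the whole range $|\rho|<\rho_c$. Put $V_j(\rho)=\mathbb E[Q_N^{2j};E_N]$. This is an average of terms $\langle f_{\mathbf i},T_\rho f_{\mathbf i}\rangle$ with $f_{\mathbf i}=f\sigma^\star_{i_1}\cdots\sigma^\star_{i_{2j}}$, so it too has nonnegative coefficients. Choose $a\in(0,1]$ with $|\rho|\le\rho_1^a\rho_c^{1-a}$. Hölder's inequality gives
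$$V_j(\rho)\le V_j(\rho_1)^aS_N(\rho_c)^{1-a}.$$

Choose $\varepsilon_1>0$ with $\varepsilon_1^a\le\varepsilon/2$. At correlation $\rho_1$, the probability $\mathbb P(Q_N\ge\varepsilon_1\mid E_N)$ is exponentially small, by Lemma 3 and Theorem 1. So for $j=\lfloor\delta N\rfloor$, with $\delta$ small and $N$ large, $V_j(\rho_1)\le2\varepsilon_1^{2j}S_N(\rho_1)$.

The probabilities $S_N(\rho_1)$, $S_N(\rho)$ and $S_N(\rho_c)$ have the same rate. Markov's inequality now gives $\mathbb P(Q_N\ge\varepsilon\mid E_N)\le4^{-j}e^{o(N)}$. ∎

**Remark 1 (Unequal levels).** For $u_1,u_2>u_*$, Cauchy–Schwarz in the Hermite expansion and Slepian's inequality give $J_\rho(u_1,u_2)=I(u_1)+I(u_2)$ whenever $0\le\rho\le\sqrt{\rho_c(u_1)\rho_c(u_2)}$.

## 4. Sharp Threshold in the SK Model

Let $\xi(x)=x^2/2$. We show below that $s=s(u)$ is unique and that $\mathcal P$ has a minimizer $\gamma$ in $\mathcal U_s$. Write $\Phi=\Phi_\gamma$, and define
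$$\chi=\chi(u)=\Phi_{xx}(0,0).$$
By (10) below, $\chi$ does not depend on the choice of minimizer.

**Theorem 3 (Location of the transition).** *In the SK model, $\rho_c(u)\le\chi(u)^{-2}$ for every $u>u_*$. Equality holds in each of two cases:*

*(i) $s(u)\ge\sqrt2$, which is true for all $u\ge5/4$;*

*(ii) $u-u_*$ is sufficiently small.*

*In both cases the transition is continuous: for every $\varepsilon>0$ there is $\rho'>\rho_c$ such that $\mathbb P(Q_N\ge\varepsilon\mid E_N)$ is exponentially small for $\rho_c\le\rho\le\rho'$.*

*Proof.* **The one-copy problem.** To any $\gamma\in\mathcal U_0$ attach the diffusion $dX_t=\gamma(t)\alpha_t\,dt+dW_t$, $X_0=0$, where $\alpha_t=\partial_x\Phi_\gamma(t,X_t)$. The process $\alpha$ is a martingale. Put
$$\Gamma(t)=\mathbb E\alpha_t^2,\qquad\mathcal A(t)=\int_t^1(\Gamma(r)-r)\,dr.$$
We recall from [CHL] that $\Gamma'=\mathbb E\,\partial_x^2\Phi_\gamma(t,X_t)^2$, that $\frac d{dt}\mathbb E\,\partial_x^2\Phi_\gamma(t,X_t)=-\gamma\Gamma'$, and that the derivative of $\mathcal P$ in a direction $\nu$ is $\frac12\int\nu\,(\Gamma-t)\,dt$.

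Now let $\alpha$ be any martingale bounded by $1$, let $\gamma'\in\mathcal U_0$, and put $Y_t=W_t+\int_0^t\gamma'\alpha$. Itô's formula for $\Phi_{\gamma'}(t,Y_t)$ and the bound $|Y_1|\ge\alpha_1Y_1$ give, as in [Mo],
$$\mathcal P(\gamma')\ge\mathbb E\alpha_1W_1+\frac12\int_0^1\gamma'(\mathbb E\alpha_t^2-t)\,dt+\frac12\int_0^1\gamma'\,\mathbb E\big(\alpha_t-\partial_x\Phi_{\gamma'}(t,Y_t)\big)^2dt. \tag{8}$$
For the martingale attached to $\gamma'$, equality holds and the last term vanishes. So $\mathcal P$ is convex, and hence so is $\Lambda(r)/r=\inf_{\gamma\in\mathcal U_0}\mathcal P(r+\gamma)$. If $s$ were not unique, this function would equal the strictly concave function $u-I(u)/r$ on an interval. Thus $s$ is unique.

To find a minimizer, let $\gamma_\beta$ minimize $\mathcal P$ over the elements of $\mathcal U_s$ bounded by $\beta$; this set is compact in $L^1$. The measure $d\gamma_\beta$ is carried by minimum points of its function $\mathcal A$, and there $\Gamma(t)=t$. Hence, by (1),
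$$\int\gamma_\beta\,dt=\int\gamma_\beta\,d\Gamma\le\partial_x^2\Phi_{\gamma_\beta}(0,0)\le C.$$
A subsequence therefore converges almost everywhere to some $\gamma\in\mathcal U_s$. Apply (8) to $\gamma_\beta$, using the martingale of $\gamma$ rounded at random to $\pm1$ at time $T<1$. Letting $\beta\to\infty$ and then $T\to1$ shows that $\gamma$ is a minimizer.

From here on, $\alpha,\Gamma,\mathcal A$ belong to this $\gamma$. Variations in the directions $1_{[t,1)}$ and $\pm(\gamma-s)$ show that $\mathcal A\ge0$, and that $\mathcal A$ vanishes on the support of $d(\gamma-s)$, including any atom at $0$. The function $r\mapsto ru-r\mathcal P(\gamma+r-s)$ is maximal at $r=s$, which gives
$$I(u)=s^2\mathcal A(0)/2.$$

Let $q_*=\inf\{t:\gamma(t)>s\}$. If $\gamma\equiv s$, the explicit solution gives $1-\Gamma(t)\ge c\sqrt{1-t}$, contradicting $\mathcal A\ge0$. So $q_*<1$ and $\mathcal A(q_*)=0$. Since $\mathcal A(0)>0$, the point $q_*$ is an interior minimum of $\mathcal A$. This yields the contact conditions (compare [Pei])
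$$\Gamma(q_*)=q_*,\qquad\Gamma'(q_*)\le1. \tag{9}$$

We also need stability of $\chi$:
$$\gamma_n\in\mathcal U_{r_n},\quad r_n\to s,\quad\limsup\mathcal P(\gamma_n)\le\mathcal P(\gamma)\quad\Longrightarrow\quad\chi_n:=\partial_x^2\Phi_{\gamma_n}(0,0)\to\chi. \tag{10}$$
Indeed, the variational conditions give $\int(\gamma_n-\gamma)(\Gamma-t)\,dt\ge(r_n-s)\mathcal A(0)$. So the last term of (8), with $\gamma'=\gamma_n$, tends to $0$. By (1), uniformly in $n$,
$$\alpha_t-\partial_x\Phi_{\gamma_n}(t,Y_t)=(\chi-\chi_n)W_t+O(t)\quad\text{in }L^2 .$$
Integrating over $[0,T]$ gives $\limsup|\chi-\chi_n|^2\le CT$ for every small $T$, which proves (10).

**Alignment when $\rho\chi^2>1$.** We test $f$ against a rank-one signal that is undetectable on the exponential scale. Let
$$L=2^{-N}\sum_{v\in\{\pm1\}^N}e^{H(v)-N/4}.$$
This is the likelihood ratio for adding $vv^T/\sqrt{2N}$ to the couplings, with $v$ uniform. By the second moment computation of [ALR], $\|L\|_2^2=\mathbb Ee^{NR(v,v')^2/2}\le N+1$. Cauchy–Schwarz and sign symmetry give
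$$\sqrt{(N+1)S_N(\rho)}\ge\langle T_{\sqrt\rho}f,L\rangle=\mathbb P\Big(\max_\sigma\Big\{H(\sigma)+\frac{\sqrt\rho}{2N}\Big(\sum_i\sigma_i\Big)^2\Big\}>Nu\Big).$$
Since $\sqrt\rho\,y^2/2\ge hy-h^2/(2\sqrt\rho)$, the result quoted with (2) yields
$$\tfrac12J_\rho\le\sup_{r\ge0}\Big\{r\Big(u+\frac{h^2}{2\sqrt\rho}\Big)-\Lambda(r;h)\Big\}.$$

Let $r_h$ attain the supremum. As $|\Lambda(r;h)-\Lambda(r)|\le r|h|$, we have $r_h\to s$ when $h\to0$. Choose $\gamma_h\in\mathcal U_{r_h}$ within $|h|^3$ of the infimum in (2). By (10) and (1),
$$\Lambda(r_h;h)\ge\Lambda(r_h)+r_h(\chi+o(1))h^2/2.$$
Therefore
$$\tfrac12J_\rho\le I(u)-r_h\big(\chi-\rho^{-1/2}+o(1)\big)h^2/2<I(u)$$
for small $h\ne0$. This proves $\rho_c\le\chi^{-2}$.

**Reduction to a Gaussian inequality.** Put $\psi(t,x)=e^{s(\Phi(t,x)-\Phi(0,0))}$, which solves the backward heat equation on $[0,q_*]$. Define
$$G(z)=\log\psi(q_*,\sqrt{q_*}\,z),\qquad\theta=sq_*.$$
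Let $Z$ be standard normal, and write $\langle\cdot\rangle_F$ for its law tilted by $e^{F(Z)}$. Then $\mathbb Ee^{G(Z)}=1$, and $X_{q_*}/\sqrt{q_*}$ has law $\langle\cdot\rangle_G$. Itô's formula, (9) and integration by parts give
$$I(u)=\langle G\rangle_G-\frac{\theta^2}4,\qquad\langle G''^2\rangle_G\le\langle G'^2\rangle_G=\theta^2,\qquad\langle Z^2-1\rangle_G=\theta\chi. \tag{11}$$

In Lemma 2 we now have $t_0=\rho q$ and $b(t)=t/\rho$. Suppose first that $c=t_0/q_*\le1$. Let $Z,Z'$ be standard normal with correlation $c$, and let $0<\eta\le1$. Take $r=\eta s$, with $m=r$ on $[0,q_*)$ and $m=\gamma$ afterwards. The lemma gives
$$\Lambda_q(r,r)\le2r\mathcal P(\gamma)+\log\mathbb Ee^{\eta G(Z)+\eta G(Z')}+\frac{\eta(1-\eta)\theta^2}2-\frac{\eta^2c^2\theta^2}{2\rho}.$$
Since $I_{\rho,q}\ge2ru-\Lambda_q(r,r)$, we conclude from (11) that
$$2I(u)-I_{\rho,q}\le\log\mathbb Ee^{\eta G(Z)+\eta G(Z')}+2(1-\eta)\langle G\rangle_G-\frac{(1-\eta)^2\theta^2}2-\frac{\eta^2c^2\theta^2}{2\rho}. \tag{12}$$

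If instead $t_0\ge q_*$, take $r=s/2$ and $\tilde m=\gamma$. This gives
$$2I(u)-I_{\rho,q}\le I(u)-\frac{\theta^2}8\Big(\frac1\rho-1\Big), \tag{13}$$
and the right side equals that of (12) at $c=1$, $\eta=1/2$.

In cases (i) and (ii) we show that these bounds are strictly negative at $\rho=\chi^{-2}$ for all $q>0$. Theorems 1 and 2 then give $\rho_c\ge\chi^{-2}$. The bounds are continuous in $(\rho,q)$, so they remain negative on $q\ge\varepsilon$ for slightly larger $\rho$. This proves continuity of the transition.

**A monotonicity property.** We claim that
$$w(t,x):=\Phi_{xx}-s(1-\Phi_x^2)\quad\text{is nonnegative and nonincreasing in }|x|. \tag{14}$$
It suffices to treat step functions $\gamma\in\mathcal U_s$ and pass to the limit. Since $1-\Phi_x^2$ has both properties, it is enough to prove them for $\bar w=\Phi_{xx}-\gamma(t)(1-\Phi_x^2)$.

On an interval where $\gamma=m$, the function $\bar we^{m\Phi}=m^{-1}(\partial_x^2-m^2)e^{m\Phi}$ solves the backward heat equation. On the last interval its terminal value is $2\delta_0$, so the claim holds there. On an earlier interval ending at $t'$, the value $\bar w(t,x)$ is the average of $\bar w(t'-,y)$ over $y\ge0$ with weights proportional to
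$$e^{m\Phi(t',y)-y^2/(2(t'-t))}\cosh\big(xy/(t'-t)\big).$$
These weights increase with $|x|$ in likelihood-ratio order, so both properties are preserved. Crossing a jump of $\gamma$ backwards adds a positive multiple of $1-\Phi_x^2$. This proves (14). In particular, $G''$ is nonincreasing in $|z|$.

**Case (i): large levels.** The union bound gives $I(u)\ge u^2-\log2$. Also $I(u)\le s(u-u_*)$, and $u_*\ge2/\pi$ by [ALR]. Together these give $s\ge\sqrt2$ for $u\ge5/4$.

Assume $s\ge\sqrt2$. By (14), $\delta:=\chi-s=w(0,0)\ge0$, and $\Gamma'>s^2(1-\Gamma)^2$ for $t>0$. Integrating and using (9) gives $q_*>1-s^{-2}\ge1/2\ge\chi^{-2}$. So we may use (12), and we take $\eta=1$. It remains to prove
$$U(t):=\mathbb E\psi(t,W_t)^2<e^{y^2/2},\qquad y=s\chi t,\quad0<t\le\chi^{-2}. \tag{15}$$

Let $\hat{\mathbb E}$ denote the law of $W_t$ tilted by $\psi(t,\cdot)^2$. We have $U(0)=1$, $U'(0)=0$ and $U''=\mathbb E\psi_{xx}^2$, so
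$$U''/U=s^2\,\hat{\mathbb E}(s+w)^2.$$
The function $w\psi$ solves the backward heat equation, so $\mathbb E[w\psi(t,W_t)]=\delta$. If $\delta=0$, then $U=\cosh y$ and (15) holds. Assume $\delta>0$. As $w$ decreases and $\psi$ increases in $|x|$, we have $\hat{\mathbb E}w\le\delta$.

To bound $\hat{\mathbb E}w^2$, put $k(x)=e^{-x^2/(2(q_*-t))}$ and $\ell=k/\psi$. The ratio $w/\ell=w\psi/k$ is a mixture of hyperbolic cosines, so it increases in $|x|$. Both $w$ and $\ell$ decrease in $|x|$. Hence each has a smaller mean when $\hat{\mathbb E}$ is tilted by $w$ than when it is tilted by $\ell$. Combining these two inequalities gives, with $c=t/q_*$,
$$\frac{\hat{\mathbb E}w^2}{(\hat{\mathbb E}w)^2}\le\frac{\hat{\mathbb E}\ell^2}{(\hat{\mathbb E}\ell)^2}=\frac{U(t)}{\sqrt{1-c^2}\,\big(\mathbb E\psi(t,\sqrt{1-c}\,W_t)\big)^2}=:B.$$
The function $v\mapsto\log\mathbb E\psi(t,vW_t)$ is convex, with value $0$ and slope $y$ at $v=1$. So the expectation in the denominator is at least $e^{-yc}$.

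Put $a=s/\chi<1$. Then $y\le a$ and $c\le s^2t=ay$. As long as $U(t)\le e^{y^2}$, we get
$$B\le\frac{e^{(1+2a)y^2}}{\sqrt{1-a^2y^2}}<1+\frac{y^2}{(1-a)^2}. \tag{16}$$
To check the last inequality, note that the middle term is convex in $y^2$, so it is enough to take $y=a$. The logarithms of the two sides then vanish at $a=0$, and their derivatives satisfy
$$2a+6a^2+\frac{2a^3}{1-a^4}<\frac{2a\,(1+2a(1-a))}{1-a}\le\frac{2a}{(1-a)(1-2a(1-a))}.$$

Since $\delta=(1-a)\chi$, inequality (16) gives
$$U''/U\le s^2\big(\chi^2+\delta^2(B-1)\big)<s^2\chi^2(1+y^2)=\bar U''/\bar U,\qquad\bar U=e^{y^2/2}.$$
The condition $U\le e^{y^2}$ holds near $t=0$, because $U''(0)=s^2\chi^2$. While it holds, $U'\bar U-U\bar U'$ decreases strictly from $0$, and so $U<\bar U$. The condition can therefore never fail, and (15) follows.

**Case (ii): levels near $u_*$.** By [AL, Theorem 1.6], $I(u_*+x)\le Cx^{6/5}$ for small $x$. Convexity of $I$ then gives $s\to0$, and hence $\theta\to0$, as $u\downarrow u_*$.

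Here we let $\eta$ depend on the overlap. Put $x=c^2$ and $\eta=1/(1+x)$. Let $h_n$ be the orthonormal Hermite polynomials. For even $F$, define
$$\begin{aligned}\Psi(F,x)={}&\log\sum_{k\ge0}x^k\big(\mathbb E[e^{\eta F}h_{2k}]\big)^2-2\log\mathbb Ee^F+2(1-\eta)\langle F\rangle_F\\&-\tfrac12(1-\eta)^2\langle F'^2\rangle_F-\tfrac12\eta^2x\,\langle Z^2-1\rangle_F^2.\end{aligned}$$
By (11) and Mehler's formula, $\Psi(G,c^2)$ is the right side of (12) at $\rho=\chi^{-2}$. Adding a constant to $F$ does not change $\Psi$. Direct differentiation shows that $\Psi(F,0)=\partial_x\Psi(F,0)=0$.

Take $F=(G-\mathbb EG)/\theta=\sum_{k\ge1}f_kh_{2k}$. On $[0,\infty)$ the function $F'$ is increasing and concave, with $F'(0)=0$. Also $\mathbb EF'^2\le\langle F'^2\rangle_G=1$. Therefore
$$|F'(z)|\le C(1+|z|),\qquad|F(z)|\le C(1+z^2), \tag{17}$$
with an absolute constant $C$. In particular $e^G\ge1-C\theta$. So (11) gives $\mathbb EF'^2=1+O(\theta)$ and $\mathbb EF''^2\le1+O(\theta)$, whence
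$$\sum_k2k(2k-2)f_k^2=O(\theta).$$
As $f_1\ge0$, it follows that $F\to F_0=(z^2-1)/2$ and $F'\to F_0'$ in Gaussian $L^2$.

By (17), $\Psi(\tau F,x)$ is analytic in $\tau$ on a fixed small complex disc. It is uniformly bounded there for $x\in[0,1]$ and for complex $|x|\le1/2$. On this set it converges uniformly to $\Psi(\tau F_0,x)$, by dominated convergence. By the maximum principle in $x$, the same statements hold for $\Psi/x^2$.

The Taylor coefficients of order $0$ and $1$ in $\tau$ vanish. Writing $\Psi_2,\Psi_3$ for the next two, we obtain, uniformly in $x\in(0,1]$,
$$\Psi(G,x)=\theta^2\Psi_2(F,x)+\theta^3\Psi_3(F_0,x)+o(\theta^3x^2).$$
Using $1-\eta=\eta x$, expansion to second order gives
$$\Psi_2(F,x)=\eta^2\sum_{k\ge2}f_k^2\big(x^k-(k-1)x^2\big)\le0.$$
For $F_0$ the Gaussian integrals are explicit:
$$\Psi(\tau F_0,x)=\frac12\log\frac{(1-\tau)^2}{(1-\eta\tau)^2-x\eta^2\tau^2}+\frac{(1-\eta)\tau}{1-\tau}-\frac{(1-\eta)^2\tau^2}{2(1-\tau)}-\frac{\eta^2x\tau^2}{2(1-\tau)^2}.$$
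Since $\eta\ge1/2$, this gives
$$\Psi_3(F_0,x)=\frac{(1-\eta)^2(1-4\eta)}6\le-\frac{x^2}{24}.$$

Thus $\Psi(G,x)<0$ on $(0,1]$ once $\theta$ is small. At $x=1$ this reads $I(u)<\theta^2(\chi^2-1)/8$, which shows that $\chi^{-2}<1$ and that the right side of (13) is negative. So both (12) and (13) are strictly negative at $\rho=\chi^{-2}$, and the proof is complete. ∎

## References

- [AC] A. Auffinger and W.-K. Chen, Parisi formula for the ground state energy in the mixed $p$-spin model, *Ann. Probab.* 45 (2017).
- [AL] P. M. Aronow and P. Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model, arXiv:2609.09103.
- [ALR] M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* 112 (1987).
- [CGKLM] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368.
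- [Cha] S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.
- [Che] W.-K. Chen, Chaos in the mixed even-spin models, *Comm. Math. Phys.* 328 (2014).
- [CHL] W.-K. Chen, M. Handschy and G. Lerman, On the energy landscape of the mixed even $p$-spin model, *Probab. Theory Related Fields* 171 (2018).
- [CM] H.-B. Chen and J.-C. Mourrat, On the free energy of vector spin glasses with non-convex interactions, arXiv:2311.08980.
- [DM] C. Donati-Martin and M. Maïda, Large deviations for the largest eigenvalue of an Hermitian Brownian motion, *ALEA* 9 (2012).
- [Go] Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).
- [GT] F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, *Comm. Math. Phys.* 230 (2002).
- [Gu] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, *Comm. Math. Phys.* 233 (2003).
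- [HH] R. van der Hofstad and H. Honnappa, Large deviations of bivariate Gaussian extrema, arXiv:1903.11370.
- [HS] B. Huang and M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.
- [Mo] J.-C. Mourrat, Un-inverting the Parisi formula, arXiv:2308.10715.
- [Pa13] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.
- [Pa18] D. Panchenko, Free energy in the mixed $p$-spin models with vector spins, *Ann. Probab.* 46 (2018).
- [Pei] Y. R. Pei, Upper deviations of the Sherrington–Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures, arXiv:2610.06480.
- [Ta06] M. Talagrand, The Parisi formula, *Ann. of Math.* 163 (2006).
- [Ta07] M. Talagrand, Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, *J. Stat. Phys.* 126 (2007).
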